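# Poisson Spectral Edge, the ζ(2) Gumbel Law, and the Sharp Freezing Threshold for Sinkhorn's Algorithm on the Random Assignment Problem

Claude

*Autonomous unpublished manuscript*

## Abstract

How fast does Sinkhorn's algorithm converge on a typical large assignment problem, and how small can the regularization be before it slows down? We study $n\times n$ matrices of independent exponential costs with mean $n$, at regularization $T=T_n$. This is the same as mean-one costs with $\varepsilon=T/n$. Let $\gamma_2\le\gamma_3\le\cdots$ be the spectral gaps of the Sinkhorn Jacobian, let $\rho_{\rm loc}=1-\gamma_2$, and put $T_c=\ln n/\ln\ln n$. We prove four results.

1. **Poisson Spectral Edge (Theorem 4.1(a),(b)):** If $T=o(T_c)$, the numbers $2T\ln(1/\gamma_r)$ converge to a Poisson process after a centering that is explicit in $n$, $T$ and the optimal entropic value. For every fixed $T>0$, the gap $\gamma_2$ has exact order $(n\ln n)^{-1/(2T)}$ in probability. We also find the exponent of $\gamma_r$ for $r=n^{a+o(1)}$, $0\le a<1$.
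2. **The ζ(2) Gumbel Law (Theorem 4.1(c)):** The Arrhenius activation energy $E^*=\lim_{T\to0}T\ln(1/\gamma_2)$ satisfies
$$\mathbb P\big(2E^*\le \ln n+\ln\ln n-\tfrac{\pi^2}{6}+x\big)\longrightarrow e^{-e^{-x}}.$$
3. **Iteration Count (Theorem 4.1(d)):** From the standard initialization, the asymptotic rate of the algorithm is almost surely $\rho_{\rm loc}$. If $T=o(T_c)$, then with high probability $n^{(1+o(1))/(2T)}\ln(2/\delta)$ iterations suffice for marginal error $\delta$.
4. **Sharp Freezing Threshold (Theorem 5.1):** For fixed $\delta\in(0,1)$, $\rho_{\rm loc}\to1$ in probability if $T\le(1-\delta)T_c$, and $\rho_{\rm loc}\to0$ in probability if $T\ge(1+\delta)T_c$.

## 1 Introduction

Let $C$ be an $n\times n$ matrix of independent exponential variables with mean $n$, and let $T>0$. The entropic assignment problem is

$$F:=\frac1n\min_{P\text{ doubly stochastic}}\Big\{\langle C,P\rangle+T\sum_{i,j}P_{ij}\ln P_{ij}\Big\}.\tag{1}$$

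Its minimizer $P$ is the doubly stochastic scaling of the kernel $K_{ij}=e^{-C_{ij}/T}$. Sinkhorn's algorithm [20] computes it by normalizing rows and columns in turn. If $1=\sigma_1\ge\sigma_2\ge\cdots\ge\sigma_n$ are the singular values of $P$, the linearized iteration has gaps $\gamma_r=1-\sigma_r^2$ and rate $\rho_{\rm loc}=\sigma_2^2$ [14].

At $T=0$, (1) is the random assignment problem, and $F\to\zeta(2)=\pi^2/6$ in probability [1, 21]. The cheapest entries of a row have order one. The regularization therefore competes with the cost when $T$ has order one, and there the kernel is effectively sparse. Three lines of work bear on the rate, and none determines it in this regime.

- *Projective contraction [9]:* For our costs, the Birkhoff–Hilbert bound guarantees only a gap of size $\exp(-\Theta(n\ln n)/T)$.
- *Dense kernels [6, 11, 15, 16]:* Fast convergence and concentration of the scaling factors are known for various dense or random dense matrices. There are also global convergence bounds that take the gap as an input [12].
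- *Fixed size and vanishing regularization [7]:* Eriksson showed that, when the optimal permutation is unique, $T\ln(1/\gamma_r)$ converges as $T\to0$ to a level $\nu_r$ of an iterated minimum-cycle-mean contraction. This contraction is the max-balancing procedure of Schneider and Schneider [18]. The estimates in [7] are for fixed $n$ and lose powers of $n$.

The hierarchy of [7] raises two questions.

1. *Typical spectrum:* What are the levels $\nu_r$ of a large random instance, and what replaces them at positive temperature?
2. *Onset of freezing:* At which temperature does Arrhenius slowing down begin?

We answer both. The slowest modes come from single entries $P_{ij}$ that are very close to $1$, so the central objects are the *leaks* $q_{ij}:=1-P_{ij}$. The difficulty is that every entry of $P$ depends on all of $C$.

Section 2 proves a stability estimate for scalings that stays effective as $T\to0$. Section 3 uses it to compute the joint law of small leaks and to bound the number of larger bottlenecks (Theorem 3.1). Section 4 derives the spectrum and the iteration count (Theorem 4.1). Section 5 locates the threshold (Theorem 5.1). We treat only exponential costs, and we do not describe the window $T=(1+o(1))T_c$.

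Several ideas are borrowed. Deleting a row and a column is the cavity method of Mézard and Parisi [17]. Expansion was used to bound edge costs and dual variables of random assignments in [10, 21], and pruning to a well-connected core is standard for sparse random graphs [5]. Extreme eigenvalues caused by isolated defects are known in models with independent edges [2, 8]. The Gibbs measure on permutations, studied recently in [19], is a different positive-temperature model from (1).

## 2 Stability of Scalings and Flat Expander Cores

Let $V$ be the set of $2n$ rows and columns, and regard entries as edges. The letter $i$ denotes a row and $j$ a column. There are *heights* $h\in\mathbb R^V$, unique up to a constant, such that

$$P_{ij}=e^{(h_i-h_j-C_{ij})/T},\qquad nF=\sum_ih_i-\sum_jh_j.\tag{2}$$

For another square cost matrix $C'$ we write $P'$ and $h'$ for its plan and heights. Throughout, $n$ is large and

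$$\ell=\ln n,\qquad D=\ell^4,\qquad \eta=\ell^{-1/4},\qquad z_0=n\ell^{-10}.$$

"Whp" means with probability $1-o(1)$. An event is *overwhelming* if it fails with probability $O(n^{-A})$ for every $A$.

Let $H_s$ be the graph of edges with $C_{ij}\le s$, identified with its $0$–$1$ matrix. For a nonnegative matrix $W$, we write $W(M)$ for its sum over an edge set $M$, and $W(A,B)$ for its sum over the edges between $A$ and $B$. We say that $W$ *has gap $g$ on* $G\subset V$ if

$$\sum_{i,j\in G}W_{ij}(\varphi_i-\varphi_j)^2\ge g\sum_{v\in G}(\varphi_v-\bar\varphi)^2\qquad\text{for all }\varphi\in\mathbb R^G,$$

where $\bar\varphi$ is the mean of $\varphi$ on $G$.

**Lemma 2.1** (Comparison). *Let $Q,Q'$ be nonnegative matrices with the same rows and columns, and let $M$ be a set of edges. Suppose $Q_{ij}\ge Q'_{ij}e^{(u_i-u_j)/T}$, with equality off $M$. Let $\Delta$ be $2Q(M)$ plus the sum of the absolute differences between corresponding row and column sums of $Q$ and $Q'$. If $\tilde u$ is $u$ clipped to $[-b,b]$, then*

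$$\sum_{ij\notin M}Q'_{ij}(\tilde u_i-\tilde u_j)^2\le b(T+2b)\Delta.\tag{3}$$

*If moreover $G$ spans no edge of $M$ and $Q'$ has gap $g$ on $G$, then after adding a constant to $u$,*

$$\sum_{v\in G}\min(u_v^2,b^2)\le 2b(T+2b)\Delta/g.\tag{4}$$

*Proof.* Put $y_{ij}=\tilde u_i-\tilde u_j$. Summing by rows and columns gives $\sum(Q_{ij}-Q'_{ij})y_{ij}\le b(\Delta-2Q(M))$.

On $M$, a term is nonnegative if $y_{ij}>0$, and is at least $-2bQ_{ij}$ otherwise. Off $M$, each term is nonnegative, and
$$|Q_{ij}-Q'_{ij}|\ge Q'_{ij}(1-e^{-|y_{ij}|/T})\ge Q'_{ij}|y_{ij}|/(T+2b).$$
This proves (3).

For (4), shift $u$ to have median $0$ on $G$. A mean and a median differ by at most one standard deviation, so $\sum_G\tilde u_v^2$ is at most twice the centered sum of squares. □

Call $W\in[0,1]^{n\times n}$ *$d$-mixing* if $\|W-\frac dn\mathbf 1\mathbf 1^{\mathsf T}\|\le\eta d$ and at most $z_0$ vertices are *weak*, meaning that their $W$-degree is below $0.9d$.

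**Lemma 2.2** (Mixing Matrices).

(a) *If $W\in[0,1]^{n\times n}$ has i.i.d. entries of mean $d/n$, with $d\ge\ell^{0.9}/2$, then $W$ is $d$-mixing with overwhelming probability.*

(b) *If $W$ is $d$-mixing, $A$ and $B$ lie on opposite sides, $|B|\le0.8n$ and $W(A,B)\ge0.9d|A|$, then $|A|\le100\eta^2|B|$.*

(c) *If $W$ is $d$-mixing and $Z$ contains the weak vertices, with $|Z|\le n/10$, then $W$ has gap $d/2$ on some $G\subset V\setminus Z$ with $|V\setminus G|\le2|Z|$.*

*Proof.* Part (a). We use [3, Corollary 3.12 and Remark 3.13]. If an $n\times n$ matrix has independent centered entries bounded by $1$, with variances summing to at most $d$ in every row and column, then its norm exceeds $A\sqrt d+t$ with probability at most $2ne^{-t^2/A}$, for an absolute constant $A$. Take $t=\ell^{0.6}$.

Each vertex is weak with probability at most $e^{-d/200}=o(\ell^{-10})$, independently on each side. Chernoff's bound controls their number.

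Part (b). This follows from

$$W(A,B)\le d|A||B|/n+\eta d\sqrt{|A||B|}.\tag{5}$$

Part (c). Remove $Z$, and then repeatedly remove any vertex with weight more than $d/4$ into the removed set. If the removed set reached size $s=2|Z|>0$, it would span weight at least $sd/8$. But (5) bounds that weight by $sd(1/20+\eta/2)$. So the process stops earlier, and each vertex of the remaining set $G$ has weight at least $0.65d$ into $G$.

If $\varphi$ has zero sum on $G$, then $(\sum_i\varphi_i)(\sum_j\varphi_j)\le0$. Hence $2\sum W_{ij}\varphi_i\varphi_j\le\eta d\|\varphi\|^2$, and expanding the squares gives gap $(0.65-\eta)d$. □

The *cold regime* is $T=o(T_c)$, with no lower bound on $T>0$. In it we set $\beta=\max\{\ell^{0.9},\sqrt{\ell\,T\ln\ell}\}$, so that $\beta=o(\ell)$ and $T\ln\ell=o(\beta)$. Consequently

$$n^{-c/T}\,e^{O(\beta)/T}\,\ell^{O(1)}\to0\qquad\text{for every fixed }c>0.\tag{6}$$

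Let $\mathcal G$ be the event that:

- $H_{\ell^2}$ is mixing and has all degrees at least $0.95\ell^2$;
- $H_D$ has all degrees at most $2D$, and $\max C_{ij}\le n^2$;
- in the cold regime, $H_\beta$ is mixing.

Here the parameter of $H_s$ is $d=n(1-e^{-s/n})\sim s$. By Lemma 2.2(a) and Chernoff's bound, $\mathcal G$ is overwhelming. On $\mathcal G$, for $T\le\ell$, every row and column sum of $K$ is at most $2D+ne^{-D/T}\le3D$.

**Definition 2.3** (Core). Let $C'$ be a square cost matrix whose rows and columns belong to $V$. Let $U$ be a set of its vertices, and put $z=\max\{|V\setminus U|,z_0\}$. A *core* of $(C',U)$ is a set $G\subset U$ such that $|V\setminus G|\le40z$, the oscillation of $h'$ on $G$ is at most $90\beta$, and the graph $\{C'_{ij}\le\beta\}$ has gap $1$ on $G$.

When cores exist, *the* core is the first one in a fixed ordering. It depends only on $(C',U)$. By (2), $P'$ has gap $e^{-91\beta/T}$ on it.

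**Theorem 2.4** (Bounded Heights and Flat Cores). *The following hold on $\mathcal G$.*

(a) ***Global Bound:*** *Let $T\le\ell$. The heights of $C$, and of every square minor of size at least $n-\ell$, have oscillation at most $\ell^3$. Moreover,*

$$\sum_{ij\notin H_D}P_{ij}\le e^{-D/(2T)}\le\frac1n\min_{i,j}q_{ij}.\tag{7}$$

(b) ***Robust Core:*** *In the cold regime, suppose that $|V\setminus U|\le n\ell^{-9}$, that $C'=C$ on the edges inside $U$, and that $C'\ge C$ on all other edges of $C'$. Then $(C',U)$ has a core. Also, $|F|=O(\beta)$.*

*Proof.* Take $s=\ell^2$ in (a) and $s=\beta$ in (b). Let $r(t)$ and $c(t)$ count the rows and the columns with $h'>t$.

A column with $h'>t+s$ receives mass at most $3De^{-s/T}\le1/11$ from the rows with $h'\le t$. Therefore

$$c(t+s)\le1.1\,r(t).\tag{8}$$

Since $P'_{ij}\le1$, an edge with $C'_{ij}\le s$ and $h'_i>t+s$ must have $h'_j>t$. When $c(t)\le0.7n$, Lemma 2.2(b) thus gives

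$$r(t+s)\le100\eta^2c(t)\ \text{ in (a)},\qquad r(t+s)\le2z+100\eta^2(c(t)+z)\ \text{ in (b)}.\tag{9}$$

In (a) we used that each row keeps at least $0.9\ell^2$ neighbors in the minor. In (b) we discarded weak rows and rows outside $U$, and counted columns outside $U$ as possible neighbors.

The same inequalities hold for lower tails, with rows and columns exchanged. We iterate them in both directions from a median $t_0$ of the row heights.

Part (a). Every two steps multiply the counts by at most $110\ell^{-1/2}$. The counts vanish after $O(\ell/\ln\ell)$ steps, so the oscillation is at most $\ell^3$.

The mass off $H_D$ is then at most $n^2e^{(\ell^3-D)/T}$. Each row has at least two edges in $H_{\ell^2}$, so every leak is at least $e^{-2\ell^3/T}$. This gives (7).

Part (b). Since $(110\ell^{-1/2})^{21}n=o(z)$, all but $17z$ vertices of $C'$ have $|h'-t_0|\le43\beta$. Apply Lemma 2.2(c) to $H_\beta$, with $Z$ the union of these exceptions, the weak vertices, and $V\setminus U$. The result is a core.

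The bound on $F$ follows from (2), part (a), and the core of $(C,V)$. □

## 3 Exact Law of Small Leaks and Rarity of Larger Bottlenecks

With $\gamma_{\rm E}$ denoting Euler's constant, put

$$\kappa=\gamma_{\rm E}T+\ln\Gamma(1+T),\qquad \Xi_{ij}=2T\ln(1/q_{ij})+F+2\kappa.$$

In the cold regime $\kappa=o(\beta)$.

For fixed $\alpha\in(0,2)$, call an edge *heavy* if $P_{ij}>\theta:=n^{-\alpha/(2T)}$. Call $S\subset V$ *thin* if it is connected in $H_D$, has $|S|\le n$, and has fewer than $|S|\ell^{-5}$ heavy edges in its edge boundary $\partial S$.

**Theorem 3.1** (Small Leaks and Thin Sets). *Assume $T=o(T_c)$.*

(a) ***Joint Leak Law:*** *Fix $k\ge1$ and $c>0$. For vertex-disjoint edges $i_1j_1,\dots,i_kj_k$, uniformly in $t_1,\dots,t_k\in[c\ell,2\ell]$,*

$$\mathbb P\big(\Xi_{i_aj_a}>t_a\text{ for all }a\le k\big)=(1+o(1))\prod_{a=1}^k\frac{t_ae^{-t_a}}n.\tag{10}$$

(b) ***Bottleneck Count:*** *On $\mathcal G$ no singleton is thin. Uniformly in $m\ge2$,*

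$$\mathbb E\big[\mathbf 1_{\mathcal G}\cdot\#\{\text{thin sets of size }m\}\big]\le n^{1-(\alpha/2-o(1))m}.\tag{11}$$

*Proof.* Part (a): Cavity variables. Delete the $2k$ given vertices. Let $C'$ be the resulting minor, $U$ its vertex set, and $G$ its core, which exists on $\mathcal G$. Let $A$ and $B$ be the means of $h'$ over the rows and over the columns of $G$. Define

$$X_a=-T\ln\sum_{j\in G}e^{(B-h'_j-C_{i_aj})/T},\qquad Y_a=-T\ln\sum_{i\in G}e^{(h'_i-A-C_{ij_a})/T},$$

and $\widehat\Xi_a=X_a+Y_a-C_{i_aj_a}+2\kappa$. Given a minor that has a core, the $3k$ variables $X_a,Y_a,C_{i_aj_a}$ are independent.

Each entry of $K$ has density $px^{p-1}$ on $(0,1)$, where $p=T/n$. For $m$ independent entries $K_1,\dots,K_m$ and positive weights with $\prod_b w_b=1$, Dirichlet's integral gives

$$\mathbb P\Big(\sum_bw_bK_b<y\Big)\le\frac{\Gamma(1+p)^m}{\Gamma(1+mp)}\,y^{mp},\qquad\text{with equality if }y\le\min_bw_b.\tag{12}$$

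The inequality comes from dropping the constraints $K_b\le1$, which are vacuous in the equality case.

For $X_a$ we have $\varrho:=m/n=1-O(\ell^{-10})$, and the constant in (12) is $e^{-\kappa+o(1)}$. Hence, for some $\kappa'=\kappa+o(1)$,
$$\mathbb P(X_a>x\mid C')\le e^{-\varrho(x+\kappa')},\qquad\text{with equality for }x\ge90\beta.$$
So $X_a$ can be coupled to a standard exponential $E$ with $X_a+\kappa'\le E/\varrho$, and with equality when $E\ge91\beta$. The same holds for $Y_a$, with an independent $E'$.

Integrating over $C_{i_aj_a}$ shows that, as $t\to\infty$,
$$\mathbb P(E+E'-C_{i_aj_a}>t)=\int_0^\infty(1+t+y)e^{-t-y}\,\frac{e^{-y/n}}n\,dy\sim\frac{te^{-t}}n.$$
By memorylessness, also requiring $E,E'\ge91\beta$ only replaces the prefactor $t$ by $t-182\beta$. Since $\beta=o(\ell)$ and $\ell(1-\varrho)\to0$, we obtain

$$\mathbb P(\widehat\Xi_a>t\mid C')=(1+o(1))\,te^{-t}/n,\tag{13}$$

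uniformly over minors with a core and over $t\in[c\ell/2,3\ell]$. It remains to compare $\Xi$ with $\widehat\Xi$. The error terms in this comparison are deterministic and uniform.

Part (a): Upper bound. Suppose that $\mathcal G$ holds and $\Xi_{i_aj_a}>t_a$ for all $a$. Then each of the $k$ leaks is at most $n^{-c/(3T)}$.

Apply (4) to the restriction of $P$ to the minor and to $P'$, with $u=h-h'$, $M=\emptyset$ and $b=2\ell^3$. Here $\Delta\le2kn^{-c/(3T)}$. By (6), after shifting $h$,

$$\max_G|h-h'|=o(1),\qquad T\ln P_{i_aj_a}=o(1)\quad(a\le k).\tag{14}$$

The second statement follows directly from the bound on the leaks. Since $h$ has oscillation at most $\ell^3$, (2) and (14) give $F=A-B+o(1)$.

A leak equals both the remaining mass in its row and the remaining mass in its column. Hence

$$q_{i_aj_a}^2\ge\Big(\sum_{j\in G}P_{i_aj}\Big)\Big(\sum_{i\in G}P_{ij_a}\Big)=\exp\frac{C_{i_aj_a}+F-X_a-Y_a+o(1)}T.\tag{15}$$

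Thus $\Xi_{i_aj_a}\le\widehat\Xi_a+o(1)$. Since $\mathcal G$ is overwhelming, (13) gives the upper bound in (10).

Part (a): Lower bound. Fix $\delta>0$, and consider the event that:

- $\mathcal G$ holds, and $X_a,Y_a\le\ell^2$ for all $a$;
- $\widehat\Xi_a>t_a+\delta$ for all $a$;
- every entry in a deleted row or column that is not used in any $\widehat\Xi_a$ exceeds $D$.

The first condition is overwhelming. Given the minor, the third concerns $O(z_0)$ entries, is independent of the second, and has probability $1-o(1)$. So the event has probability $(1+o(1))e^{-k\delta}\prod_a(t_ae^{-t_a}/n)$. On it, $|X_a|,|Y_a|\le\ell^2$ and $C_{i_aj_a}\le2\ell^2$.

Extend $h'$ to the deleted vertices and set $Q'_{ij}=e^{(h'_i-h'_j-C_{ij})/T}$. Choose the extension so that $Q'_{i_aj_a}=1$, and so that $i_a$ and $j_a$ have the same $Q'$-weight $\hat q_a$ into $G$. Then
$$2T\ln(1/\hat q_a)=X_a+Y_a-C_{i_aj_a}-(A-B)\ge c\ell-O(\beta).$$
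The new heights are within $O(\ell^2)$ of $B$. So the entries in the third condition have total $Q'$-mass at most $e^{-D/(2T)}$.

Lemma 2.1 now applies to $P$ and $Q'$, with $b=3\ell^3$ and $\Delta\le n^{-c/(3T)}$. Inequality (4) gives the first half of (14), and the terms $i_aj_a$ in (3) give the second half. By (7), the inequality in (15) is now an equality up to a factor $1+O(1/n)$. Hence $\Xi_{i_aj_a}=\widehat\Xi_a+o(1)>t_a$. Letting $\delta\to0$ proves (10).

Part (b): Extreme sizes. Work on $\mathcal G$. By (7), heavy edges lie in $H_D$, and every vertex has an edge of mass at least $1/(3D)>\theta$. So no singleton is thin.

The $H_\beta$-edges inside the core of $(C,V)$ are heavy. If $n\ell^{-9}<|S|\le n$, the gap inequality for $\mathbf 1_S$ shows that at least $|S|/8$ of them leave $S$. So we may assume $m\le n\ell^{-9}$.

Part (b): A witness for a thin set. Let $S$ be thin with $|S|=m$. Let $E_0$ be its set of heavy boundary edges, and put $M=\partial S\setminus E_0$. By (7) and (6),
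$$P(M)\le3D\theta m,\qquad P(\partial S)\le2m\ell^{-5}.$$
Let $C'$ be $C$ with the entries in $M$ replaced by $n^2$. By Theorem 2.4(b), $(C',V\setminus S)$ has a core $G$.

Apply (4) to $P$ and $P'$ with $b=1$ and $\Delta=2P(M)$. By (6), after a shift, $|h-h'|<1$ on $G\setminus E_1$ for some vertex set $E_1$ with $|E_1|\le m/\ell$. Shift $h$ again so that $|h|=O(\beta)$ on $G\setminus E_1$. Then $|h|\le2\ell^3$ everywhere.

For $v\in S$, let $y_v$ be the least cost of an edge of $M$ from $v$ to $G\setminus E_1$. Edges of $M$ are not heavy, so they satisfy $C_{ij}\ge\alpha\ell/2+h_i-h_j$. Therefore
$$\sum_{v\in S}y_v\ge m\big(\alpha\ell/2-O(\beta)\big)+\sum_{i\in S}h_i-\sum_{j\in S}h_j.$$
By double stochasticity, the final difference equals $T\sum_{i,j\in S}P_{ij}\ln(P_{ij}/K_{ij})$, up to an error of at most $2\ell^3P(\partial S)=o(m)$. Inside $S$, the mass of $P$ lies in $[m/4,m/2]$ and the mass of $K$ is at most $3Dm$. The log-sum inequality bounds this expression below by $-\frac12mT\ln(12D)\ge-m\beta$. Thus

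$$\sum_{v\in S}y_v\ge m\big(\alpha\ell/2-O(\beta)\big).\tag{16}$$

Part (b): Counting witnesses. Now fix $S$, a spanning tree of $S$, $E_0$ and $E_1$ in advance. There are at most $(2en)^m$ choices of $S$ with its tree, and $e^{O(m)}$ choices of $(E_0,E_1)$. The tree lies in $H_D$ with probability at most $(D/n)^{m-1}$.

Condition on the entries outside $M$. They determine the tree costs, $C'$ and $G$. When $G$ exists, the $y_v$ are minima over disjoint sets of at least $n(1-1/\ell)$ unexposed entries. So they are independent exponentials with rates at least $1-1/\ell$, and $\mathbb E\,e^{(1-2/\ell)y_v}\le\ell$. By Markov's inequality, (16) has conditional probability at most $n^{-(\alpha/2-o(1))m}$. Multiplying these bounds proves (11). □

## 4 Poisson Spectral Edge and the Random Karp–Arrhenius Spectrum

Let $q_{(1)}\le q_{(2)}\le\cdots$ be the ordered leaks. Let $\Pi_1>\Pi_2>\cdots$ be the points of a Poisson process on $\mathbb R$ with intensity $e^{-x}dx$.

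The optimal permutation is almost surely unique. By [7, Theorem 4.1], for each fixed $n$ the limits $\nu_r=\lim_{T\to0}T\ln(1/\gamma_r)$ then exist and equal the hierarchical Karp levels of $C$. The activation energy is $E^*=\nu_2$.

Finally, run Sinkhorn's algorithm starting from $K$. Let $e_k$ be the sum of the absolute errors of the column sums after the $k$-th row normalization.

**Theorem 4.1** (Spectrum of the Frozen Phase).

(a) ***Poisson Edge:*** *Let $T=o(T_c)$. For each fixed $k\ge1$, whp $\gamma_{k+1}=2q_{(k)}(1+O(\ell^{-2}))$. Jointly for any finite set of indices $k$,*

$$2T\ln\frac2{\gamma_{k+1}}-\ln(n\ln n)+F+2\gamma_{\rm E}T+2\ln\Gamma(1+T)\ \xrightarrow{\ d\ }\ \Pi_k.\tag{17}$$

*For fixed $T$, both $\gamma_2\,(n\ln n)^{1/(2T)}$ and its reciprocal are bounded in probability.*

(b) ***Higher Gaps:*** *Let $T=o(T_c)$, and let $r=r_n\ge2$ satisfy $\ln r/\ln n\to a\in[0,1)$. Then $2T\ln(1/\gamma_r)/\ln n\to1-a$ in probability.*

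(c) ***The ζ(2) Gumbel Law:*** *Jointly for any finite set of indices $k$,*

$$2\nu_{k+1}-\ln n-\ln\ln n+\frac{\pi^2}6\ \xrightarrow{\ d\ }\ \Pi_k.\tag{18}$$

*For $r$ as in (b), $2\nu_r/\ln n\to1-a$ in probability.*

(d) ***Iteration Count:*** *For every $n\ge2$ and $T>0$, almost surely $\limsup_ke_k^{1/k}=\rho_{\rm loc}$. If $T=o(T_c)$, then whp, for all $\delta\in(0,1)$, we have $e_k\le\delta$ whenever $k\ge n^{(1+o(1))/(2T)}\ln(2/\delta)$.*

*Proof.* The $n$ smallest eigenvalues of the form $\mathcal E(\varphi)=\sum P_{ij}(\varphi_i-\varphi_j)^2$ on $\mathbb R^V$ are $\tau_r=1-\sigma_r$, and $\gamma_r=\tau_r(2-\tau_r)$.

Let $\mathcal H(\varphi)$ be the sum of $(\varphi_i-\varphi_j)^2$ over the heavy edges, so that $\mathcal E\ge\theta\mathcal H$. On $\mathcal G$ we have Cheeger's inequality in the form

$$\mathcal H(\varphi)\ge\ell^{-15}\|\varphi\|^2\quad\text{if }\operatorname{supp}\varphi\text{ has at most }n\text{ vertices and contains no thin set.}\tag{19}$$

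Indeed, splitting into $H_D$-components shows that each subset $S$ of the support has at least $|S|\ell^{-5}$ heavy boundary edges. Integrating over the level sets of $\varphi^2$ gives
$$\ell^{-5}\|\varphi\|^2\le\sum_{\rm heavy}|\varphi_i^2-\varphi_j^2|\le\big(4D\|\varphi\|^2\,\mathcal H(\varphi)\big)^{1/2}.$$

Part (a): Poisson limit of the leaks. On $\mathcal G$, edges with $\Xi_{ij}>c\ell$ have $P_{ij}>1/2$, so they are vertex-disjoint. Take $t_a=\ell+\ln\ell+x_a$ in (10). The expected number of ordered $k$-tuples of distinct edges exceeding these thresholds tends to $\prod_ae^{-x_a}$.

By the method of factorial moments, the largest points of $\{\Xi_{ij}-\ell-\ln\ell\}$ converge jointly to $\Pi_1,\Pi_2,\dots$. In particular, $q:=q_{(k)}\le n^{-0.49/T}$ whp.

Part (a): Structure of the heavy graph. Take $\alpha=4/5$. The bounds (11) sum to $o(1)$ over $m\ge3$. So whp every thin set is a row–column pair with no heavy boundary edge. Call these pairs *traps*, and let $V_0$ be the set of all other vertices.

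A trap has leak at most $3D\theta$, so traps are disjoint. The $k$ smallest leaks belong to traps, which we number in increasing order of leak. No edge of $H_D$ joins two traps, since their union would be thin. By (7), each vertex of a trap therefore sends at least a fraction $1-1/n$ of its leak to $V_0$ along edges of $H_D$.

No heavy edge leaves $V_0$. Applying (19) to the positive and negative parts of a function minus its median shows that $P$ has gap $g=\theta\ell^{-15}$ on $V_0$.

Part (a): Upper bound on $\tau_{k+1}$. Let $\varphi$ be a constant plus a combination of the indicators of the first $k$ traps, with coefficients $a_1,\dots,a_k$. By (7),
$$\mathcal E(\varphi)\le(2+1/n)\,q\sum_t a_t^2,\qquad\|\varphi\|^2\ge2(1-k/n)\sum_t a_t^2.$$
Courant–Fischer gives $\tau_{k+1}\le q(1+O(1/n))$.

Part (a): Lower bound on $\tau_{k+1}$. Let $\varphi$ have zero sum on $V_0$ and on each of the first $k-1$ traps. These are $k$ linear conditions.

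Edges inside $V_0$ contribute at least $g\|\varphi\mathbf 1_{V_0}\|^2$ to $\mathcal E(\varphi)$. In each of the first $k-1$ traps, $\varphi_i=-\varphi_j$, and the internal edge contributes at least $\varphi_i^2+\varphi_j^2$.

Put $\epsilon=\ell^{-2}$. For each vertex $v$ of any other trap, reduce the weights of its $H_D$-edges into $V_0$ until they sum to $(1-\epsilon)q$. On these edges use
$$(\varphi_v-\varphi_w)^2\ge(1-\epsilon)\varphi_v^2-\varphi_w^2/\epsilon.$$
Each $w\in V_0$ meets at most $2D$ such edges, each of weight at most $q$. Therefore
$$\mathcal E(\varphi)\ge(g-2Dq/\epsilon)\|\varphi\mathbf 1_{V_0}\|^2+(1-\epsilon)^2q\,\|\varphi\mathbf 1_{V\setminus V_0}\|^2.$$
By (6), the first coefficient exceeds $q$. Thus $\tau_{k+1}\ge(1-\epsilon)^2q$.

This proves the estimate for $\gamma_{k+1}$, and (17) follows because $T\ell^{-2}\to0$.

For fixed $T$, the value $F$ is bounded in probability. It is at most its value at $T=0$, and by the log-sum inequality it is at least $-T\ln(n^{-1}\sum K_{ij})$, where $\mathbb E\,n^{-1}\sum K_{ij}\le T$. This gives the last assertion of (a).

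Part (b). First let $0<\alpha<1-a$. By (10) with $k=1,2$ and Chebyshev's inequality, whp at least $r$ edges have $\Xi_{ij}>\alpha\ell$. They are disjoint and have leaks at most $n^{-(\alpha-o(1))/(2T)}$. On the span of their indicators, the Rayleigh quotient of $\mathcal E$ is at most twice the largest of these leaks. Hence $\gamma_r\le n^{-(\alpha-o(1))/(2T)}$.

Now let $1-a<\alpha<2$, and let $B$ be the union of all thin sets. By (11), $\mathbb E[\mathbf 1_{\mathcal G}|B|]\le n^{1-\alpha+o(1)}$, so $|B|\le r-2$ whp.

Let $G$ be the core of $(C,V)$, and let $\varphi$ vanish on $B$ and have zero sum on $G$. Then $\|\varphi\mathbf 1_G\|^2\le\mathcal H(\varphi)$, and (19) gives
$$\ell^{-15}\|\varphi\mathbf 1_{V\setminus G}\|^2\le2\mathcal H(\varphi)+2\mathcal H(\varphi\mathbf 1_G)\le(2+8D)\,\mathcal H(\varphi).$$
We imposed at most $r-1$ linear conditions. So $\gamma_r\ge\tau_r\ge\theta\ell^{-20}=n^{-(\alpha+o(1))/(2T)}$. Let $\alpha\to1-a$ in both bounds.

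Part (c). For each $n$, choose a deterministic $T_n\le1/n$ so small that the following hold with probability at least $1-1/n$: each $T_n\ln(1/\gamma_r)$ is within $1/n$ of $\nu_r$, and $F$ is within $1/n$ of its value at $T=0$. That value has mean tending to $\pi^2/6$ [1] and variance tending to $0$ [21]. Apply (a) and (b) along $T_n$.

Part (d): Asymptotic rate. Almost surely $\det K\ne0$. Regard one Sinkhorn iteration as a map on logarithmic column scalings modulo constants. Its derivative is a product of diagonal scalings of $K$ and $K^{\mathsf T}$, so the map is a local diffeomorphism. Every orbit converges to the fixed point, where the eigenvalues are $\sigma_2^2,\dots,\sigma_n^2$. Near that point $e_k$ is comparable to the distance from it. Hence $\limsup e_k^{1/k}\le\rho_{\rm loc}$.

Let $\varrho\in(0,\rho_{\rm loc})$ not be an eigenvalue. By the strong stable manifold theorem [13, §5], every orbit that converges as $O(\varrho^k)$ eventually lies on a fixed $C^1$ submanifold of positive codimension. Preimages of null sets under local diffeomorphisms are null. Taking a countable family of values $\varrho$, we see that the starting points with rate below $\rho_{\rm loc}$ form a null set.

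Adding constants to the columns of $C$ only changes the starting point. By Fubini's theorem, the exceptional cost matrices form a null set.

Part (d): Global bound. We use a standard convexity argument; compare [4, 12]. Write the iterates as $P_{ij}e^{u_i-u_j}$. Each update replaces a coordinate of $u$ by an exponential mean of the coordinates on the other side. So on $\mathcal G$ the oscillation of $u$ stays at most $\Omega=\ell^3/T$. With $u$ centered,
$$\Phi(u):=\sum P_{ij}\big(e^{u_i-u_j}-1-u_i+u_j\big)\ge\frac{\mathcal E(u)}{2+\Omega}\ge\frac{\tau_2\|u\|^2}{2+\Omega}.$$

After a row normalization, let $c_j$ be the column sums. Convexity gives $\Phi\le\sum_j(1-c_j)u_j$. The next column normalization lowers $\Phi$ by $I=\sum_j(c_j-1-\ln c_j)$, and row normalizations never raise it.

For $|y|\le1/2$ and $c>0$ we have $(1-c)y\le c-1-\ln c+y^2$. Taking $y=tu_j$ with $t=\tau_2/(4+2\Omega)$ gives
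$$t\Phi\le I+t^2\|u\|^2\le I+t\Phi/2.$$
So each iteration multiplies $\Phi$ by at most $1-t/2$.

After the first row normalization $\Phi\le n\Omega$, and Pinsker's inequality gives $e_k^2\le2nI\le2n\Phi$. Thus $e_k^2\le2n^2\Omega\,e^{-(k-1)t/2}$. The claim follows from (b), because $2+\Omega$ and $\ln(2n^2\Omega)$ are both $n^{o(1)/T}$. □

## 5 The Sharp Freezing Threshold

When $T$ is comparable to $T_c$, the powers of $\ell$ discarded in (6) matter. In this range, however, the kernel $K$ is itself mixing, which gives sharper stability.

**Theorem 5.1** (Sharp Freezing Threshold). *Fix $\delta\in(0,1)$, and let $T=T_n>0$.*

(a) ***Frozen Phase:*** *If $T\le(1-\delta)T_c$, then whp $1-\rho_{\rm loc}\le(\ln n)^{-\delta/9}$.*

(b) ***Fast Phase:*** *If $T\ge(1+\delta)T_c$, then whp $\rho_{\rm loc}\le(\ln n)^{-\delta/9}$.*

*Proof.* We first bound the scaling factors for every $T\ge\ell^{0.9}$. Put $d=n\,\mathbb EK_{ij}=nT/(n+T)$, and work on the overwhelming event that $K$ is $d$-mixing. Write $P_{ij}=x_iK_{ij}x_j/d$. The factors are determined up to multiplying the rows by a constant and dividing the columns by it. Below, $A_0$ and $A$ are absolute constants.

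Warm cores. Let $C'$ be $C$, or a minor with one row and one column deleted, and write $P'_{ij}=x'_iK_{ij}x'_j/d$. We claim that $C'$ has a *warm core*. By this we mean a set $G'$ of its vertices, with $|V\setminus G'|\le A_0\eta n$, on which $K$ has gap $d/2$ and suitably normalized factors $x'$ lie in $[1/e,e]$.

Apply Lemma 2.2(c) to the weak and deleted vertices. On the resulting set apply (4), with $Q=P'$, $Q'=K/d$ restricted to $C'$, and $b=T$. Here $u_i=T\ln x'_i$ and $u_j=-T\ln x'_j$, and the norm bound gives $\Delta\le2\eta n+2n/d=O(\eta n)$. So all but $O(\eta n)$ factors lie in $[1/e,e]$. A second use of Lemma 2.2(c) removes the exceptions and proves the claim.

Normalize $x$ using a warm core $G$ of $C$. Choose a warm core $G^{ij}$ of the minor without $i$ and $j$, as a function of that minor alone.

Cavity bounds. Compare the restriction of $P$ to this minor with $P'$, using (4) with $b=T$, $\Delta\le2$ and $g=e^{-2}/2$. Up to normalization, $x$ and $x'$ agree within a factor $e$ at all but $O(1)$ vertices of $G^{ij}$. Some vertex at which they agree lies in $G$, so the normalizations differ by a factor of at most $e^3$. Thus $x_v\ge e^{-5}$ at all but $O(1)$ vertices of $G^{ij}$.

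Let $R_{ij}$ and $S_{ij}$ be the $K$-weights from $i$ and from $j$ into $G^{ij}$. Since $K\le1$, the equations for row $i$ and column $j$ give

$$x_i(R_{ij}-A)\le Ad,\qquad x_j(S_{ij}-A)\le Ad.\tag{20}$$

Given the minor, $R_{ij}$, $S_{ij}$ and $C_{ij}$ are independent. By Chernoff's bound, each of the first two is below $d/2$ with probability at most $e^{-d/10}$. By Markov's inequality, whp

$$Z:=\{v:x_v>4A\}\quad\text{satisfies}\quad|Z|\le ne^{-d/20}.\tag{21}$$

Part (a). Theorem 4.1 covers $T\le\ell^{0.95}$. By passing to subsequences, we may assume $T\ge\ell^{0.95}$.

Put $L=(1-\delta/2)\ell$. Call a row *special* if one entry is at most $1$ and all the others exceed $L$. Rows are independently special with probability $(1+o(1))n^{\delta/2-1}$. So their number is whp at least half its mean. By Markov's inequality, it suffices to prove the following: given that row $i$ is special with cheap entry $j$, the leak $q_{ij}$ is small with probability $1-o(1)$.

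Under this conditioning, the other entries of row $i$ are $L$ plus independent exponentials of mean $n$. The other rows keep their law, and $\mathcal G$ is still overwhelming. After rescaling, the minor without $i,j$ is an instance of size $n-1$. Write its plan as $x'_aK_{ab}x'_b/d'$, where $d'\sim T$.

By (21) and Theorem 2.4(a), whp all the factors $x'$ are at most $e^{1+\ell^3/T}$, and all but $z_0$ of them are at most $4A$. Whp the edges from $i$ and $j$ to the exceptional vertices cost more than $D$. Those edges contribute at most $ne^{1+(\ell^3-D)/T}$ to each sum below. Markov's inequality for the remaining terms gives, whp,
$$R:=\sum_{b\ne j}K_{ib}x'_b\le(\ln\ell)^{1/3}\,Te^{-L/T},\qquad S:=\sum_{a\ne i}K_{aj}x'_a\le(\ln\ell)^{1/3}\,T.$$

Extend the factors to $i$ and $j$ so that the resulting scaling $Q'$ of $K$ has $Q'_{ij}=1$, and has the same remaining mass $\hat q$ in row $i$ and in column $j$. Since $L/T\ge(1+\delta/2)\ln\ell$ and $T\le\ell/\ln\ell$,
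$$\hat q^{\,2}=\frac{RS}{d'K_{ij}}\le\ell^{-\delta/2}.$$

Apply (3) to $P$ and $Q'$, with $u_j=0$, $b=T$ and $\Delta=4\hat q$. Its $ij$ term gives $q_{ij}\le|\ln P_{ij}|\le\sqrt{12\hat q}\le4\ell^{-\delta/8}$. Testing $\mathcal E$ on the centered indicator of $\{i,j\}$ gives $\gamma_2\le4q_{ij}\le\ell^{-\delta/9}$.

Part (b): The bounded factors. Let $P^0$ be $P$ with the rows and columns in $Z$ set to zero. Since $K$ is $d$-mixing, $P^0$ is within $(4A)^2\eta$ of a matrix of rank one in operator norm. Therefore

$$\sigma_2\le(4A)^2\eta+\|P-P^0\|.\tag{22}$$

If $T\ge21\ell$, then $Z$ is empty whp by (21), and we are done. So assume $T<21\ell$, in which case $d\sim T$.

Part (b): No large entry. Let $m=\lceil n(1-A_0\eta)\rceil$ and $T'=mT/n\sim T$. By (12), given the minor,
$$\mathbb P(R_{ij}<y)\le y^{T'}/\Gamma(1+T')\le(ey/T')^{T'}.$$
The same bound holds for $S_{ij}$. Put
$$\Lambda_{ij}=\ln_+\frac{T'}{eR_{ij}}+\ln_+\frac{T'}{eS_{ij}}.$$
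Then $T'\Lambda_{ij}$ is stochastically dominated by a sum of two independent standard exponentials.

The expected number of edges of $H_D$ with $T'\Lambda_{ij}>(1+\delta/3)\ell$ is therefore $O(D\ell\,n^{-\delta/3})$. Since $T\ge(1+\delta)T_c$, whp every edge of $H_D$ has $\Lambda_{ij}\le(1-\delta/4)\ln\ell$. In particular $R_{ij},S_{ij}\to\infty$ uniformly over these edges, and (20) gives

$$P_{ij}=O\Big(\frac d{R_{ij}S_{ij}}\Big)=O\Big(\frac{e^{\Lambda_{ij}}}T\Big)\le\ell^{-\delta/5}\qquad(ij\in H_D).\tag{23}$$

On $\mathcal G$ every vertex lies on an edge of $H_D$, so (20) also gives $x_v\le d$ for all $v$. Entries off $H_D$ are then at most $de^{-D/T}\le n^{-3}$. They contribute at most $n^{-2}$ to $\|P-P^0\|$.

Part (b): The exceptional part is sparse. Let $Z^+$ consist of $Z$ and its neighbors in $H_D$. By (21), $|Z^+|\le ne^{-T_c/30}$. Put $k=\lceil(\ln\ell)^2\rceil$. For $s\le ne^{-T_c/30}$, the probability that some $s$ vertices span $ks$ edges of $H_D$ is at most
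$$\binom{2n}s\binom{s^2}{ks}\Big(\frac Dn\Big)^{ks}\le\Big[2n\Big(\frac{esD}n\Big)^k\Big]^s\le n^{-s}.$$

So whp every nonempty subset of $Z^+$ induces a subgraph of $H_D$ with a vertex of degree at most $2k$. Removing such vertices one at a time assigns each edge inside $Z^+$ to one of its endpoints, with at most $2k$ edges per vertex.

By (23), the entries of $P-P^0$ assigned to rows form a matrix with row sums at most $2k\ell^{-\delta/5}$ and column sums at most $1$. Its norm is at most $(2k\ell^{-\delta/5})^{1/2}$. The same holds for the entries assigned to columns. Substituting in (22) gives
$$\rho_{\rm loc}=\sigma_2^2=O\big(\ell^{-1/2}+(\ln\ell)^2\ell^{-\delta/5}\big)\le\ell^{-\delta/9}.\qquad\square$$
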